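\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\up}{\underline{p}}
\newcommand{\uq}{\underline{q}}
\newcommand{\uu}{\underline{u}}
\newcommand{\uw}{\underline{w}}
\newcommand{\uX}{\underline{X}}
\newcommand{\uY}{\underline{Y}}
\DeclareMathOperator{\artanh}{artanh}

\title{Generalized Independent Component Analysis:\\
A Simple Proof of the Average-case Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized independent component analysis (ICA) relabels the $m=2^d$ words of a binary random vector in order to reduce the dependence among its bits. One such relabeling, the order permutation, sorts the words by probability. Painsky, Rosset and Feder showed that for a distribution drawn uniformly from the simplex, it leaves an expected total correlation of at most $0.0162+O(1/m)$ bits, where the constant is given to four decimals.

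We give a simpler proof of this theorem. A sorted distribution is a mixture of uniform distributions, and the expected mixing weights are all equal. The expected bias of every bit is therefore a Riemann sum of one fixed function, and a tangent-line inequality completes the argument. The resulting bound is $c+16/m$ for every $d\ge1$, where $c=0.0162\ldots$ is the best possible constant and can be evaluated by hand. The same proof covers the block-wise order permutation.
\end{abstract}

\section{Introduction}

Independent component analysis looks for a representation of a random vector whose coordinates are nearly independent. Over a finite alphabet, an invertible representation is a permutation of the words. Full independence is usually out of reach, and the question is how much dependence has to remain.

The central guarantee in the thesis of \citet[Theorem 4]{thesis}, obtained jointly with Rosset and Feder \citep{large}, is that on average very little remains. Suppose that the distribution of a vector of $d\ge10$ bits is drawn uniformly from the simplex, and that its $m=2^d$ words are sorted by probability. Then the sum of the marginal entropies exceeds the joint entropy by less than $0.0162+O(1/m)$ bits in expectation. If the words are only sorted within blocks of size $2^b$, with $b\ge10$, the same holds with error term $O(2^{-b})$ \citep[Theorem 7]{thesis}.

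In this work we prove both statements by one short argument, for all $d\ge b\ge1$ and with explicit error terms. The figure $0.0162$ is a rounded value: the original proof arrives at
\[
9.4063-10+\frac{1-\gamma}{\ln2}=0.016248\ldots,
\]
where $\gamma$ is Euler's constant. Our constant $c$ is slightly smaller, $0.0162<c<0.01622$. It is also the limit of the expected cost, so the figure has to be read as rounded. With exactly $0.0162$ the bound would fail for large $d$.

Section \ref{sec:related} describes the original proof and the earlier ideas that we use. Sections \ref{sec:notation} and \ref{sec:problem} set up the problem. Section \ref{sec:average} contains the entire proof for the order permutation, and Section \ref{sec:block} carries it over to blocks. The Appendix, which is not needed for either bound, shows that $c$ cannot be lowered.

\section{Overview of Related Work}\label{sec:related}

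\citet{barlow} proposed to search for an invertible code with the smallest sum of marginal entropies. This amounts to minimizing the total correlation of \citet{watanabe}. \citet{generalized} gave exact and approximate algorithms for the problem, and \citet{linear} studied its restriction to linear maps.

The order permutation and its average-case analysis are due to \citet{large}. Their proof, which also appears in \citet[Section 4.2]{thesis}, is the only one we know of. It first computes the expected joint entropy through Beta integrals and the digamma function. It then takes the expectation of each ordered probability from \citet{bairamov}. This expresses every marginal as an alternating double sum of harmonic numbers, which is reduced by a summation identity and estimated term by term. The constant comes from a numerical evaluation of ten bits, whose sums have $2036$ terms in all. The block-wise result requires a further analysis of spacings.

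A second line of work concerns the geometry of sorted distributions. \citet{shannon} wrote a non-increasing distribution as a mixture of uniform ones in order to bound its entropy, and \citet{li} develops this decomposition systematically. When the distribution is a sorted uniform point of the simplex, the mixing weights are again uniform on the simplex. This is the transformation of \citet{durbin}, and it also underlies the rank order centroid weights of decision analysis \citep{barron}. We reprove this fact below.

From the original proof we keep the separate treatment of the joint and marginal entropies, the use of convexity, and the representation of the simplex by exponential variables. Our contribution is to evaluate each bit on the components of the mixture. The alternating signs then cancel in a simple count, before any expectation is taken.

\section{Notation}\label{sec:notation}

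Vectors are underlined, entropies are measured in bits, and $\ln$ is the natural logarithm. The $m=2^d$ binary words of length $d$ are listed in increasing order, with the first bit the most significant. A distribution is a vector $\up=(p_1,\dots,p_m)$ indexed by this list.

The \emph{bias} of a bit $Y$ is $t=P(Y=0)-P(Y=1)$. Its entropy is $1-\phi(t)/\ln2$, where
\begin{equation}\label{eq:phi}
\phi(t)=\frac{1+t}{2}\ln(1+t)+\frac{1-t}{2}\ln(1-t)
=\sum_{n\ge1}\frac{t^{2n}}{2n(2n-1)}.
\end{equation}
The function $\phi$ is non-negative and convex on $[-1,1]$, with $\phi(0)=0$ and $\phi'=\artanh$.

\section{Problem Formulation}\label{sec:problem}

Let $\uX\sim\up$, let $g$ be a permutation of the words, and put $\uY=g(\uX)$. The cost of $g$ is the total correlation
\[
C(\up,g)=\sum_{j=1}^d H(Y_j)-H(\uX).
\]
Write $T_j$ for the bias of $Y_j$, and set $T_j=0$ for $j>d$. Since $d\ln2=\ln m$, we have
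\begin{equation}\label{eq:cost}
\ln2\cdot C(\up,g)=\sum_{i=1}^m p_i\ln(mp_i)-\sum_{j\ge1}\phi(T_j).
\end{equation}

The \emph{order permutation} $g_{ord}$ gives the $i$th word the $i$th largest probability. The \emph{block order permutation} $g_{ord,b}$ does the same inside each of the $2^{d-b}$ blocks of $m_b=2^b$ consecutive words. Sorting in ascending order, as in \citet{thesis}, only complements bits and has the same cost.

From here on $\up$ is uniformly distributed on the simplex of probability vectors. The biases $T_j$ depend on $\up$, so they are random variables. Ties among the $p_i$ have probability zero.

\section{Average-case Independent Components Representation}\label{sec:average}

We bound the two sums in \eqref{eq:cost} in turn. The first does not depend on the permutation.

\begin{proposition}\label{prop:joint}
For every $m$,
\[
\E\Big\{\sum_{i=1}^m p_i\ln(mp_i)\Big\}\le1-\gamma .
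\]
\end{proposition}

\begin{proof}
Let $Z_1,\dots,Z_m$ be independent exponential variables of mean one, with average $\bar Z$. Their joint density depends only on their sum. Hence we may take $p_i=Z_i/(m\bar Z)$, and this $\up$ is independent of $\bar Z$ \citep[see][]{pyke}. It follows that $\E\{Z_i\mid\up\}=mp_i$, and Jensen's inequality gives
\[
\E\{mp_i\ln(mp_i)\}\le\E\{Z_i\ln Z_i\}=\int_0^\infty ze^{-z}\ln z\,dz=1-\gamma .
\]
Now average over $i$.
\end{proof}

For the second sum, we count by how much the zeros of a given bit outnumber its ones among the first $k$ words. For the middle bit of $d=3$ the count is as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
$k$th word&000&001&010&011&100&101&110&111\\ \hline
zeros minus ones so far&1&2&1&0&1&2&1&0\\ \hline
\end{tabular}
\end{center}
Every bit produces this triangle wave, at its own scale. Let $\tau(x)$ be the distance from $x$ to the nearest even integer, and define
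\[
f(x)=\frac{\tau(x)}{x},\qquad \beta_j=2^{-j}\int_0^{2^j}f(x)\,dx\quad(j\ge1),
\]
with $f(0)=1$. Since $\int_0^2f=2\ln2$ and $f(x)\le1/x$, we have
\begin{equation}\label{eq:beta}
0<\beta_j\le(j+1)2^{-j}\ln2\le\ln2 .
\end{equation}

\begin{proposition}\label{prop:bias}
Under the order permutation, for every $j\ge1$,
\[
|\E T_j-\beta_j|\le\frac{2j\ln2}{m}.
\]
\end{proposition}

\begin{proof}
For $j>d$ this follows from \eqref{eq:beta}, so let $j\le d$. Let $\uq$ be the sorted vector, and let $\uu_k$ be the uniform distribution on the first $k$ words. With $q_{m+1}=0$,
\begin{equation}\label{eq:mixture}
\uq=\sum_{k=1}^m w_k\uu_k,\qquad w_k=k(q_k-q_{k+1}).
\end{equation}
By symmetry, $\uq$ is uniform on the set of non-increasing probability vectors. The map $\uq\mapsto\uw$ is a linear bijection from this set onto the simplex. Therefore $\uw$ is uniform on the simplex, and $\E w_k=1/m$.

Along the list of words, bit $j$ alternates between $L=m/2^j$ zeros and $L$ ones. Among the first $k$ words its zeros thus outnumber its ones by $L\tau(k/L)$, and its bias under $\uu_k$ is $f(k/L)$. The bias is linear in the distribution, so
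\begin{equation}\label{eq:riemann}
T_j=\sum_{k=1}^m w_k\,f\Big(\frac{2^jk}{m}\Big),\qquad
\E T_j=\frac1m\sum_{k=1}^m f\Big(\frac{2^jk}{m}\Big).
\end{equation}
The last expression is a Riemann sum for $\beta_j$ with $m$ equal cells. Its error is at most $1/m$ times the total variation of $f$ on $[0,2^j]$. The function $f$ is continuous, equals $1$ on $[0,1]$, and satisfies $|f'(x)|\le1/x+1/x^2\le2/x$ at non-integer $x>1$. Its variation is therefore at most $2j\ln2$.
\end{proof}

The two propositions lead to the constant
\begin{equation}\label{eq:c}
c=\frac{1}{\ln2}\Big(1-\gamma-\sum_{j\ge1}\phi(\beta_j)\Big),
\end{equation}
where the series converges by \eqref{eq:phi} and \eqref{eq:beta}.

\begin{theorem}\label{thm:main}
Let $d\ge1$, and let $\up$ be uniform on the simplex of distributions over $m=2^d$ words. Then
\[
\E\,C(\up,g_{ord})<c+\frac{16}{m}.
\]
\end{theorem}

\begin{proof}
The ratio $\artanh(t)/t$ increases on $(0,1)$, and $\artanh(\ln2)<1$. Hence \eqref{eq:beta} gives $0<\phi'(\beta_j)<\beta_j/\ln2\le(j+1)2^{-j}$. Now
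\begin{align*}
\ln2\cdot\E\,C(\up,g_{ord})
&\underset{(a)}{\le}1-\gamma-\sum_{j\ge1}\E\,\phi(T_j)\\
&\underset{(b)}{\le}1-\gamma-\sum_{j\ge1}\Big(\phi(\beta_j)+\phi'(\beta_j)(\E T_j-\beta_j)\Big)\\
&\underset{(c)}{<}c\ln2+\frac{2\ln2}{m}\sum_{j\ge1}\frac{j(j+1)}{2^j}
=\Big(c+\frac{16}{m}\Big)\ln2 .
\end{align*}
Here $(a)$ uses \eqref{eq:cost} and Proposition \ref{prop:joint}, $(b)$ holds because $\phi$ lies above its tangents, and $(c)$ uses Proposition \ref{prop:bias}.
\end{proof}

It remains to evaluate $c$. We compute four terms of \eqref{eq:c} and bound the rest in closed form.

\begin{proposition}\label{prop:value}
$0.0162<c<0.01622$.
\end{proposition}

\begin{proof}
Put $I_j=2^j\beta_j=\int_0^{2^j}f$. For odd $n\ge3$, direct integration gives
\[
\int_{n-1}^{n+1}f(x)\,dx=(n+1)\ln\frac{n+1}{n}-(n-1)\ln\frac{n}{n-1}.
\]
Starting from $I_1=2\ln2$, we obtain the following values, rounded to seven decimals.
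\begin{center}\small
\begin{tabular}{|c|l|c|c|}
\hline
$j$&$I_j$&$\beta_j$&$\phi(\beta_j)$\\ \hline
1&$2\ln2$&0.6931472&0.2645404\\
2&$12\ln2-6\ln3$&0.4315231&0.0962352\\
3&$56\ln2+6\ln3-10\ln5-14\ln7$&0.2588493&0.0338860\\
4&$240\ln2-36\ln3-20\ln5+14\ln7-22\ln11-26\ln13$&0.1510553&0.0114526\\ \hline
\end{tabular}
\end{center}
Since $1-\gamma=0.4227843\ldots$,
\begin{equation}\label{eq:head}
0.016669<1-\gamma-\sum_{j=1}^4\phi(\beta_j)<0.016671 .
\end{equation}

Beyond $x=16$ we replace $\tau$ by its mean $\frac12$. The function $\Phi=\tau^2/4-\tau^3/6$ satisfies $\Phi''=\frac12-\tau$ and $0\le\Phi\le\frac1{12}$, and both $\Phi$ and $\Phi'$ vanish at even integers. Integrating by parts twice, we get for $n\ge1$
\[
I_{4+n}=I_4+\frac n2\ln2-\theta_n,\qquad
0\le\theta_n=\int_{16}^{2^{4+n}}\frac{2\Phi(x)}{x^3}\,dx\le\frac1{3072}.
\]
As $I_4=2.416885\ldots$, the sum $\sum_{j\ge5}\beta_j^2/2$ lies between $Q(2.4165)>0.005429$ and $Q(2.4169)<0.0054311$, where
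\[
Q(A)=\frac1{512}\sum_{n\ge1}4^{-n}\Big(A+\frac n2\ln2\Big)^2
=\frac1{512}\Big(\frac{A^2}{3}+\frac{4A\ln2}{9}+\frac{5(\ln2)^2}{27}\Big).
\]
The formula for $I_{4+n}$ also gives $\beta_j<0.09$ for $j\ge5$. In this range \eqref{eq:phi} yields $t^2/2\le\phi(t)\le1.0014\,t^2/2$, so
\[
0.005429<\sum_{j\ge5}\phi(\beta_j)<0.005439 .
\]
Subtracting from \eqref{eq:head} gives $0.011230<c\ln2<0.011242$, which implies the claim.
\end{proof}

This completes the proof of the average-case bound. The optimal permutation costs no more than $g_{ord}$ for any $\up$, so the bound applies to it as well.

\section{Block-wise Order Permutation}\label{sec:block}

Sorting within blocks changes the components of the mixture, but it leads to the same Riemann sums.

\begin{theorem}\label{thm:block}
Let $d\ge b\ge1$, and let $\up$ be uniform on the simplex of distributions over $2^d$ words. Then
\[
\E\,C(\up,g_{ord,b})<c+\frac{16}{2^b}.
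\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:mixture} inside each block. This writes the block-sorted vector as a mixture of $m$ distributions, each uniform on the first $k$ words of one block, $1\le k\le m_b$. The block-sorted vector is uniform on the set of probability vectors that are non-increasing in every block, and the weights map this set linearly and bijectively onto the simplex. So each weight again has mean $1/m$.

The last $b$ bits of a word give its position in its block, and there are $m/m_b$ blocks. Hence, for $1\le j\le b$,
\[
\E T_{d-b+j}=\frac1{m_b}\sum_{k=1}^{m_b}f\Big(\frac{2^jk}{m_b}\Big).
\]
This is \eqref{eq:riemann} with $m_b$ in place of $m$, so $|\E T_{d-b+j}-\beta_j|\le2j\ln2/m_b$ for all $j\ge1$. Omitting the terms $\phi(T_1),\dots,\phi(T_{d-b})$ can only increase the right side of \eqref{eq:cost}. Steps $(a)$--$(c)$ of Theorem \ref{thm:main}, applied to the remaining terms, give the result.
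\end{proof}

\section{Discussion}

The average-case behavior of the order permutation comes from one identity, \eqref{eq:riemann}. It replaces the expected order statistics and the harmonic sums of the original proof, as well as the separate analysis of blocks. Because all bits sample the same function $f$, one bound on its variation controls them together. The joint entropy needs only Jensen's inequality, and not its exact expectation.

The limiting marginal probabilities of \citet{large} are the numbers $(1-\beta_j)/2$, written there as alternating sums. Before rounding, their constant is thus \eqref{eq:c} with the series cut after ten terms. The integral form accounts for the whole series while only four terms are computed, and this gives the exact constant.

Our lower bound concerns the order permutation only. It leaves open whether the optimal permutation has a smaller average cost in the limit.

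\appendix
\section*{Appendix}

\begin{proposition}
$\E\,C(\up,g_{ord})\to c$ as $d\to\infty$.
\end{proposition}

\begin{proof}
We use the variables $Z_i$ and $\bar Z$ of Proposition \ref{prop:joint}. By symmetry, the first sum in \eqref{eq:cost} has expectation $\E\{mp_1\ln(mp_1)\}$. We have $mp_1=Z_1/\bar Z\to Z_1$ almost surely, and $x\ln x$ is bounded below. By Fatou's lemma and Proposition \ref{prop:joint}, this expectation tends to $1-\gamma$.

Next fix $j$ and let $d\ge j$. Since $\uw$ is uniform on the simplex, \eqref{eq:riemann} shows that $T_j$ is distributed as
\[
\frac1{\bar Z}\cdot\frac1m\sum_{k=1}^mZ_k\,f\Big(\frac{2^jk}{m}\Big).
\]
The first factor tends to one. The second has mean tending to $\beta_j$, and its variance is at most $1/m$ because $0\le f\le1$. Thus $T_j\to\beta_j$ in probability. As $\phi$ is bounded and continuous, $\E\,\phi(T_j)\to\phi(\beta_j)$.

Finally, $0\le T_j\le1$ and $\phi(t)\le t$ on $[0,1]$. For $j\le d$, Proposition \ref{prop:bias} and \eqref{eq:beta} therefore give
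\[
0\le\E\,\phi(T_j)\le\E T_j\le(3j+1)2^{-j},
\]
and for $j>d$ we have $\phi(T_j)=0$. By dominated convergence, $\sum_j\E\,\phi(T_j)\to\sum_j\phi(\beta_j)$. The claim follows from \eqref{eq:cost} and \eqref{eq:c}.
\end{proof}

\end{document}
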